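# Discrete Random Sets: The Cost of the Inverse Problem, and Exact Maximum Likelihood Decisions for the Discrete Boolean Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a discrete random set equals $K$ can be recovered from its generating functional as a sum of $2^{|K|}$ terms. We study this sum for the discrete radial Boolean model on a square window, with a fixed two-dimensional convex structuring element. We evaluate it exactly in $2^{O(\sqrt{|K|})}$ operations beyond reading the input, uniformly in the grain sizes and the intensity. For any two fixed, distinct models with constant intensities in $(0,1)$, we obtain the exact Maximum Likelihood decision in a linear expected number of operations. For the $2\times2$ grain, we show that this decision is #P-hard in the worst case, for every pair of distinct rational intensities in $(0,1)$. For the same grain with site-dependent intensity, the exponent $\sqrt{|K|}$ is optimal under the Exponential Time Hypothesis.

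**Keywords:** Discrete Random Sets, Boolean Model, Möbius Inversion, Hypothesis Testing, Computational Complexity

## 1 Introduction

A Boolean model describes a binary image as a union of random shapes, the grains, placed at independently chosen sites, the germs. Since grains can hide one another, many configurations produce the same image, and the likelihood has to account for all of them.

Sidiropoulos, Baras and Berenstein [13, 14] expressed the probability of an image $K$ through the generating functional [13, Theorem 1]. Their formula has $2^{|K|}$ terms. To avoid evaluating it, they gave a simple sufficient condition for the smaller of two intensities to be the more likely one [13, Theorem 2]. That condition is one-sided, and for nearby intensities it almost never applies to a large image.

Later work gave likelihood recursions in one dimension [3], approximate likelihoods from cross-shaped samples in two [7], and simulation methods in the continuum [9]. General algorithms also apply. The approximation scheme of Liu and Lu [11] covers a fixed grain of at most five pixels at intensity $1/2$. An exact computation with separators [10] must remember a band as wide as a grain. Distance labels, as used for covering problems in [2], narrow this band, but leave the logarithm of the largest radius in the exponent.

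We strengthen both theorems of [13] for the radial Boolean model, on a square window and with a fixed two-dimensional convex structuring element. First we evaluate the reconstruction formula in $2^{O(\sqrt{|K|})}$ operations beyond reading the input, with no dependence on the radii in the exponent. Then we give a two-sided decision criterion. For any two fixed, distinct models with constant intensities in $(0,1)$, it settles all observations outside a set of exponentially small probability. Together, these yield the exact Maximum Likelihood (ML) decision at linear expected cost.

Finally we prove lower bounds for the $2\times2$ grain. The ML decision is #P-hard for every pair of distinct rational intensities in $(0,1)$. If the intensity may vary between sites, the exponent of our first result is optimal under the Exponential Time Hypothesis (ETH).

## 2 Discrete random sets and the radial Boolean model

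Throughout, $B=\{1,\dots,n\}^2$, and $^c$ is the complement in $B$. The symbol $\oplus$ denotes Minkowski addition, and $H^s=-H$.

**Definition 1** A **Discrete Random Set (DRS)** $X$ is a random subset of $B$. Its **generating functional** is $Q(A)=P(X\cap A=\emptyset)$.

The reconstruction formula [13, Theorem 1] is

$$P(X=K)=\sum_{S\subseteq K}(-1)^{|S|}Q(K^c\cup S). \tag{1}$$

By uniqueness in Möbius inversion, no other linear formula holds for every DRS. We therefore use the structure of the model.

Fix a finite set $H\subset\mathbb Z^2$ which contains the origin, does not lie on a line, and consists of all lattice points of its convex hull $\bar H$. Let $rH$ be the sum of $r$ copies of $H$, with $0H=\{0\}$.

**Definition 2** ([13]) Let each $z\in B$ be a germ with probability $\lambda(z)$, and let it carry a radius $R_z$ with mass function $f$ on $\{0,\dots,\bar R\}$, all choices being independent. The union of the sets $(z+R_zH)\cap B$ over the germs is a **Discrete Radial Boolean Random Set**, or $(\lambda,H,f)$-DRBRS.

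**Remark:** Upper bounds count arithmetic operations and comparisons. For rational data, all the numbers involved have polynomially many digits. Lower bounds refer to the Turing model.

## 3 Reconstruction of the probability mass function

We will rewrite (1) as a sum over distance functions, and show that these have few restrictions to a line.

**Lemma 1** *There are a positive integer $M$, a function $g:\mathbb Z^2\to\{0,1,\dots,\infty\}$ and a finite set $V$ of nonzero vectors, depending only on $H$, with the following properties.*

*(a) The function $g$ is subadditive, vanishes only at $0$, and is finite on a two-dimensional cone containing $V$. Moreover, $u\in rH$ if and only if $g(u)\le Mr$.*

*(b) If $z,x\in B$ and $g(x-z)<\infty$, there are integers $m_u\ge0$ with*

$$x-z=\sum_{u\in V}m_uu,\qquad g(x-z)=\sum_{u\in V}m_ug(u),$$

*such that these steps, taken from $z$ in any order, stay in $B$.*

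**Proof:** Triangulate $\bar H$ into lattice triangles of area $1/2$. A lattice point in the $r$-fold dilate of such a triangle is a sum of $r$ of its vertices. Hence $rH=r\bar H\cap\mathbb Z^2$.

The gauge $\inf\{t\ge0:u\in t\bar H\}$ is subadditive. It is linear, with rational coefficients, on the cone over each edge of $\bar H$ that misses the origin, and infinite outside these cones. Let $M$ clear the denominators, and let $g$ be $M$ times the gauge.

Cut the cones along the coordinate axes. By Gordan's lemma, the lattice points of each piece form a finitely generated monoid. Let $V$ collect the generators. For (b), decompose $x-z$ within its own piece. There $g$ is additive, and all steps lie in one quadrant, so the path stays in the rectangle spanned by $z$ and $x$. □

For $A\subseteq B$ and $z\in B$, put

$$h_A(z)=\min_{x\in A}g(x-z),\qquad w_z(j)=1-\lambda(z)+\lambda(z)P(MR_z<j),$$

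where an empty minimum is $\infty$. By independence, $Q(A)=\prod_{z\in B}w_z(h_A(z))$.

**Lemma 2** *The function $h_A$ is the only function $h:B\to\{0,1,\dots,\infty\}$ which vanishes on $A$ and satisfies, for every $z\notin A$,*

$$h(z)=\min\{g(u)+h(z+u):u\in V,\ z+u\in B\}. \tag{2}$$

**Proof:** For $h_A$, subadditivity gives "$\le$" in (2). If $h_A(z)$ is finite, the first step of a path from Lemma 1(b) gives equality.

Let $h$ be any solution. Applying (2) along such a path gives $h\le h_A$. If $h(z)$ is finite, follow minimizers in (2). The values strictly decrease, so we reach some $x\in A$, and $h(z)\ge g(x-z)\ge h_A(z)$. □

For $z\in K$, define $\phi_z(h)=-w_z(0)$ if $h(z)=0$, and $\phi_z(h)=w_z(h(z))$ if $h(z)>0$ and (2) holds at $z$. Otherwise let $\phi_z(h)=0$. By Lemma 2, formula (1) becomes

$$P(X=K)=\prod_{z\in K^c}w_z(0)\ \sum_{h:\ h=0\text{ on }K^c}\ \prod_{z\in K}\phi_z(h). \tag{3}$$

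The factor $\phi_z$ reads $h$ only on $z+(V\cup\{0\})$, however large the grains are.

**Lemma 3** *Let $v$ be a primitive lattice vector, parallel to no element of $V$, with $g(v)<\infty$. Let $z_1,\dots,z_s$ be the points of $K$ on a segment of direction $v$, listed in that direction. For $K^c\subseteq A\subseteq B$, put*

$$y_i=h_A(z_i)+(g(v)+1)\,i.$$

*Then the finite $y_i$ come first and are strictly increasing. Their sum is at most*

$$|K|\sum_{u\in V}g(u)+(g(v)+1)s^2 .$$

**Proof:** We have $h_A(z_i)\le g(v)+h_A(z_{i+1})$. If $z_{i+1}=z_i+v$, this is subadditivity. Otherwise $z_i+v\in K^c$, and $h_A(z_i)\le g(v)$. The first assertion follows.

For each $z_i$ with $h_A(z_i)$ finite, apply Lemma 1(b) to a nearest point of $A$, obtaining multiplicities $m_u(i)$. The points $z_i+ju$, for $0\le j<m_u(i)$, lie in $B$ and satisfy $g(ju)<h_A(z_i)$. Hence they lie in $K$. For fixed $u$ they are distinct for distinct pairs $(i,j)$, because $u$ is not parallel to $v$. Thus $\sum_i m_u(i)\le|K|$. Multiply by $g(u)$, sum over $u$, and add the shifts $(g(v)+1)i$. □

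Fix two nonparallel vectors $v_1,v_2$ as in Lemma 3. Put $\alpha(z)=\det(v_1,z)$ and $\beta(z)=\det(v_2,z)$, and let $\omega$ be the maximum of $|\alpha|$ and $|\beta|$ on $V$. A *slab* is a set defined by restricting $\alpha$, or $\beta$, to $2\omega$ consecutive integers. No factor $\phi_z$ reads points on both sides of a slab.

**Lemma 4** *For any set of $j\ge1$ lattice points, some slab contains at most $2\omega\sqrt{5j}$ of them and leaves at most $4j/5$ on each side.*

**Proof:** Let $a$ be least such that at least $j/5$ of the points have $\alpha\le a$. Let $a'$ be greatest such that at least $j/5$ have $\alpha\ge a'$. Fewer than $2j/5$ points have $\alpha\notin[a,a']$. Define an interval for $\beta$ in the same way.

More than $j/5$ points have their values in both intervals. Since $(\alpha,\beta)$ is injective, one interval, say $[a,a']$, contains at least $\sqrt{j/5}$ integers. Every slab $t\le\alpha<t+2\omega$ with $t\in[a,a']$ leaves at most $4j/5$ points on each side. A point belongs to at most $2\omega$ of these slabs, and averaging completes the proof. □

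**Theorem 1** *For every $(\lambda,H,f)$-DRBRS and every $K\subseteq B$, the probability $P(X=K)$ can be computed exactly in*

$$O(|B|+\bar R)+2^{O(\sqrt{|K|})}$$

*operations and polynomial memory. The implied constants depend only on $H$.*

**Proof:** Let $k=|K|\ge1$. Split $K$ by a slab from Lemma 4, and split the two sides recursively. A part at depth $t$ is the intersection of $K$ with a convex region, and has at most $k_t=(4/5)^tk$ points. Its slab contains at most $s_t=\lceil2\omega\sqrt{5k_t}\rceil$ of them, lying on at most $2\omega$ segments. Only depths with $k_t\ge1$ occur.

We evaluate the sum in (3) recursively. A call receives a part $U$ and the values of $h$ on the slabs of its ancestors. It sums, over the values of $h$ on $U$, the product of the factors which read a point of $U$. To do so, it runs through the assignments to the points of $U$ in its slab. For each assignment, it multiplies the factors that have just become determined by the results of the two calls for the sides.

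Every nonzero term of (3) comes from some $h_A$. We may therefore restrict the assignments on each segment to those permitted by Lemma 3. Such an assignment is determined by a set of at most $s_t$ positive integers with sum at most $N$, where $N=O(k)$ and we take $N\ge s_0^2$.

There are at most $\binom Nj/j!\le N^j/(j!)^2$ such sets with $j$ elements, and they can be listed by backtracking. The last bound increases with $j$ while $j^2\le N$. So the number $A_t$ of assignments at depth $t$ satisfies

$$\log A_t\le2\omega\left[\log(s_t+1)+s_t\log\frac{e^2N}{s_t^2}\right]=O\!\left((1+t)(4/5)^{t/2}\sqrt k\right).$$

The total work is at most a polynomial in $k$ times $\prod_t2A_t$, which is $2^{O(\sqrt k)}$. Only one branch of the recursion is stored. Tabulating the distribution of the radius and forming the prefactor in (3) takes $O(|B|+\bar R)$ operations. □

Recursion on separators goes back to Lipton and Tarjan [10], and distance labels appear in [2]. Lemma 3 is the step which removes the radii from the exponent.

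**Remark:** Join two points of $K$ when their difference lies in $\pm V$. The sum in (3) factors over the components $C$, so it costs $\sum_C2^{O(\sqrt{|C|})}$. If component sizes have an exponential tail, uniformly in the site and the window, the exact likelihood therefore has linear expected cost.

## 4 Maximum Likelihood decisions for the DRBRS model

Consider the testing problem

$$H_0:X\sim(\lambda_0,H,f_0)\text{-DRBRS}\qquad\text{vs.}\qquad H_1:X\sim(\lambda_1,H,f_1)\text{-DRBRS},$$

and write $P_i(K)$ for the probability of $K$ under $H_i$. From now on, constants may depend on $\bar R$. We assume that $\lambda_i(z)<1$, and that every nonzero product $\lambda_i(z)f_i(r)$ is at least $\epsilon\in(0,1)$.

First fix one model and an observation $K$. The *state* of a site is either "no germ" or a radius. A state is *allowed* if it has positive probability and covers no pixel of $K^c$. The grains at a site are nested, so there is a largest allowed state. Let $c_z$ be its probability, and let $a_z$ be the total probability of the allowed states.

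Let $d\ge1$ be an integer bounding the diameter of $\bar RH$ in the maximum norm, and let $b>d$ be an integer. The *seams* $\Gamma$ consist of the sites with a coordinate congruent to one of $b-d+1,\dots,b$ modulo $b$. Thus $|\Gamma|\le2d|B|/b$. Let $\Pi$ be the probability of obtaining $K$ when the seam sites are fixed at their largest allowed states. Put

$$L(K)=\Pi\prod_{z\in\Gamma}c_z,\qquad U(K)=\Pi\prod_{z\in\Gamma}a_z,\qquad\kappa=2d\log(1/\epsilon).$$

**Proposition 1** *For every $K$,*

$$L(K)\le P(X=K)\le U(K)\le e^{\kappa|B|/b}L(K).$$

*Both bounds can be computed in $|B|\,2^{O(b)}$ operations.*

**Proof:** The number $L(K)$ is the probability that $X=K$ and all seam states are the largest allowed. If $X=K$, every seam state is allowed, and raising these states to the largest allowed ones leaves $X$ unchanged. Independence then gives the upper bound. Also $a_z/c_z\le1/\epsilon$, the ratio being $1$ if no grain is allowed at $z$.

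The seams cut $B$ into blocks, and no pixel can be reached from two blocks. Call a pixel of $K$ *required* if the fixed seam grains miss it. If no block can reach some required pixel, then $\Pi=0$. Otherwise $\Pi$ is a product over blocks. Each factor is the probability that the states in the block are allowed and cover the required pixels within its reach.

To compute a factor, scan the block in raster order, keeping a table of probabilities indexed by the last $(d+1)b$ states. Check each required pixel when the last site able to reach it is scanned. □

Cutting a planar problem into narrow pieces is the method of Baker [1]. Goldberg, Jerrum and McQuillan [6] used it to approximate logarithms of partition functions.

Let $\mathcal E=\sum_K\min(P_0(K),P_1(K))$. This is the smallest sum of the two error probabilities that any test attains.

**Lemma 5** *If the intensities are constants $p_0,p_1\in(0,1)$ and $(p_0,f_0)\ne(p_1,f_1)$, then $\mathcal E=O(e^{-c|B|})$ for some $c>0$.*

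**Proof:** For a model $(p,f)$, put $t_r=1-p+pP(R_z<r)$ and $\theta_r=\log(t_{r+1}/t_r)$. Since $t_{\bar R+1}=1$, the numbers $\theta_0,\dots,\theta_{\bar R}$ determine the model. For $A$ far from the frame,

$$-\log Q(A)=\sum_r\theta_r|A\oplus rH^s|.$$

Let $u$ be a longest vector of $H\oplus H^s$, and let $A_j=\{x,x+ju\}$ for $0\le j\le\bar R$. Then

$$\log Q(A_j)-2\log Q(A_0)=\sum_r\theta_r\,|rH\cap(rH+ju)|.$$

The coefficient of $\theta_r$ is zero for $r<j$ and positive for $r=j$. The system is triangular, so the values of $Q(A_j)$ under the two hypotheses differ, by some $\delta>0$, for some $j$.

A large window contains $\Omega(|B|)$ translates of $A_j$ which are far from the frame and can be reached only from disjoint sets of sites. Compare the fraction of them missed by $X$ with the midpoint of its two possible means. By Hoeffding's inequality, both errors are $e^{-\Omega(\delta^2|B|)}$. □

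**Theorem 2** *Let $L_i,U_i$ be the bounds of Proposition 1 under $H_i$. Decide $H_0$ if $L_0(K)>U_1(K)$, decide $H_1$ if $L_1(K)>U_0(K)$, and abstain otherwise.*

*(a) Every decision made is the ML decision. The rule costs $|B|\,2^{O(b)}$ operations. Under either hypothesis, it abstains with probability at most $e^{2\kappa|B|/b}\,\mathcal E$.*

*(b) Fix two distinct models with constant intensities in $(0,1)$. For some $b$ independent of $B$, the probability of abstention is exponentially small in $|B|$. If Theorem 1 is applied upon abstention, the sign of $P_0(K)-P_1(K)$ is found for every $K$. The expected cost is $O(|B|)$ under either hypothesis, with a constant depending on the models.*

**Proof:** Correctness and cost in (a) follow from Proposition 1. Put $\eta=\kappa|B|/b$. If the rule abstains at $K$, then

$$P_0(K)\le e^\eta L_0(K)\le e^\eta U_1(K)\le e^{2\eta}P_1(K),$$

and likewise with the indices exchanged. So $P_i(K)\le e^{2\eta}\min(P_0(K),P_1(K))$. Summing over these $K$ proves (a).

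For (b), take $c$ from Lemma 5 and $b\ge4\kappa/c$. Abstention has probability $O(e^{-c|B|/2})$ and costs $2^{O(\sqrt{|B|})}$ further operations. The product of these two quantities is bounded. □

Following a fast certificate by a rarely needed exact computation is a familiar scheme in average-case algorithms [4]. Our proof takes $b$ of order $\delta^{-2}$, so the constant in (b) is large for close hypotheses.

**Remark:** In [13, Theorem 2], the size distributions agree, $p_0<p_1$, and the radii are at least $\underline R$. That theorem certifies $H_0$ when $\gamma(K)=|(K^c\oplus\underline RH^s)^c|/|B|$ is below a threshold which is smaller than $p_1$.

Under $H_0$, the law of large numbers makes $\gamma(X)$ converge to the probability $\gamma_0$ that $z+\underline RH\subseteq X$ at an interior site. If $f(0)<1$, then $\gamma_0>p_0$, since other grains can cover this set when $z$ is not a germ. For $p_0<p_1<\gamma_0$, the earlier criterion therefore applies with probability tending to zero, while ours applies with probability tending to one.

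### 4.1 Networks of segments as a source of hard observations

In this subsection $H=\{0,1\}^2$, every radius equals one, and $q=1-p$. Distances are in the maximum norm.

A *cell* is a $2\times2$ square of sites. A pixel is covered exactly when the corresponding cell contains a germ. Call a finite set $E$ *closed* if every site outside $E$ lies in a cell disjoint from $E$. Let $C_p(E)$ be the probability that every cell meeting $E$ contains a germ of $E$.

Suppose $E\subseteq B$ is closed and at distance at least three from $\mathbb Z^2\setminus B$. Then any germ outside $E$ covers a pixel of $B$ outside $E\oplus H$, so

$$P(X=E\oplus H)=q^{|B|-|E|}\,C_p(E). \tag{4}$$

A union of closed sets at mutual distance at least three is closed, and $C_p$ is multiplicative over it.

**Definition 3** A **network** is a finite union of horizontal and vertical lattice segments, any two of which either cross at a site interior to both or are at distance at least three.

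**Lemma 6** *A network $E$ is closed. The event defining $C_p(E)$ consists of the following conditions:*

1. *Every endpoint is a germ.*
2. *Of two consecutive sites which are not crossings, at least one is a germ.*
3. *At a crossing, either the crossing itself or two opposite neighbours are germs.*

**Proof:** The $3\times3$ neighbourhood of a site $y\notin E$ meets at most two segments. If it meets just one, that segment lies strictly to one side of $y$ in some coordinate. If it meets two, their crossing is a diagonal neighbour of $y$. In both cases, a cell at $y$ pointing away misses $E$.

A cell that meets $E$ does so in an endpoint, in two consecutive non-crossing sites, or in a crossing together with two perpendicular neighbours. Every such set arises from a cell. The four cells at a crossing give condition 3. □

Give a site state $1$ and weight $p$ if it is a germ, and state $0$ and weight $q$ otherwise. A *pendant* is an arm running from a neighbour of a crossing to an endpoint, with no further crossing. A pendant of one site is a *stub*. Indexed by the state of its first site, a pendant of $\ell$ sites has weight vector

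$$\pi_\ell=T^{\ell-1}\begin{pmatrix}0\\p\end{pmatrix},\qquad T=\begin{pmatrix}0&q\\p&p\end{pmatrix}.$$

The eigenvalues of $T$ are $\sigma>0$ and $\sigma\tau$, where $-1<\tau<0$ and $(1-|\tau|)^2/|\tau|=p/q$. Hence $|\tau|$ strictly decreases with $p$. Since $\pi_1$ is not an eigenvector,

$$\pi_\ell=\sigma^\ell(\xi+\tau^\ell\xi') \tag{5}$$

for a basis $\xi,\xi'$. In particular, no two of the $\pi_\ell$ are proportional. Solving the recursion shows that an isolated segment of $\ell$ sites has

$$C_p=\pi_\ell(1)=p\,\sigma^{\ell-1}\frac{1-\tau^\ell}{1-\tau}. \tag{6}$$

Fix rationals $0<p_0<p_1<1$. A *decision oracle* reports, for any window and observation, whether $P_0(K)>P_1(K)$.

**Lemma 7** *Given a decision oracle and a network $E$, presented as a binary image, the ratio $\rho=C_{p_1}(E)/C_{p_0}(E)$ can be computed exactly in polynomial time.*

**Proof:** We surround $E$ with components of known likelihood, and adjust them until the hypotheses nearly tie. Write $\Lambda=\log(P_1/P_0)$ for the resulting observation. A *switch* is a reserved region which holds one of two closed sets. Moving it from its low position to its high one increases $\Lambda$ by a known step.

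*Coarse switches:* Let $S$ be a $w\times w$ square of sites. By the Margulis–Russo formula, $p\,\frac{d}{dp}\log C_p(S)$ is the expected number of germs that are alone in some cell, conditionally on coverage.

In a $4\times4$ subsquare, consider the pattern whose germs are the twelve outer sites and one specified central site. It satisfies every cell meeting the subsquare, so its conditional probability is at least $p^{13}q^3$. Its central germ is alone in the central cell. Summing over disjoint subsquares and integrating in $p$ gives

$$\log\frac{C_{p_1}(S)}{C_{p_0}(S)}=\Omega(w^2).$$

Place $S$ in a tile of side $w+2$. By (4), the empty sites of the tile contribute only $-O(w)$ to $\Lambda$. Fix $w$ so that the whole tile contributes a positive amount. An empty tile contributes a negative amount. A coarse switch is a tile that is either empty or holds $S$.

*Fine switches:* The switch of order $j$ holds two isolated segments, of lengths either $(j,j+2)$ or $(j+1,j+1)$. By (6) and $|\tau_1|<|\tau_0|$, its step satisfies

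$$\Delta_j\sim(1-\tau_0)^2|\tau_0|^j .$$

So there are integer constants $j_0,\nu$ such that $\nu\Delta_{j+1}\ge\Delta_j>0$ for $j\ge j_0$, and $\nu\Delta_{j_0}$ is at least the coarse step.

*Calibration:* Put $E$ and $\nu$ switches of each order $j_0,\dots,J$ in one corner of a window. Fill the rest with coarse switches, leaving margins of bounded width. For a window of sufficiently large polynomial size, $\Lambda<0$ when all switches are low, and $\Lambda>0$ when all coarse switches are high.

Start with all switches low. Try the coarse ones, then the fine ones by increasing order, and leave a switch high only if the oracle still reports $\Lambda<0$. By induction, some switch in each group is refused, so after that group $|\Lambda|$ is at most its step. At the end, $|\Lambda|\le\Delta_J$.

Now $e^\Lambda$ is $\rho$ times a known rational, and $\rho$ has numerator and denominator at most $2^{O(|E|)}$. If $J$ is a sufficiently large multiple of $|E|$, continued fractions recover $\rho$. □

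A *grid system* is a finite subgraph of the square lattice, with degrees between one and three, whose edges carry $2\times2$ matrices. An assignment of spins $0,1$ to its vertices has weight equal to the product of the corresponding matrix entries. One vertex of degree one is marked. Let $Z(s)$ be the total weight of the assignments giving it spin $s$.

**Lemma 8** *Let $G$ be a graph with $N$ vertices and edges in total, let $o$ be a vertex, and let $t\ge1$ be an integer. One can construct in polynomial time a grid system of side $O(N)$, using at most four different matrices, with the following property. Up to a common known factor, $Z(0)$ and $Z(1)$ are the sums of $t^{|I|}$ over the independent sets $I$ which omit and contain $o$, respectively.*

**Proof:** Draw each vertex as a horizontal path. Draw each edge as a vertical path, in its own column, joining two of these. Put $\mathrm{diag}(1,t)$ on one edge of each horizontal path, $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ on one edge of each vertical path, and the identity elsewhere. Mark a free end of the path of $o$.

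We remove crossings by the three-parity construction of [12]. A spin joined to three others by $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ contributes $2$ if their sum is even, and $0$ otherwise. Let $a,b,a',b'$ be the four terminals of a crossing, in cyclic order. Add a central spin $c$, and impose even parity on

$$(a,b,c),\qquad(b,a',c),\qquad(a',b',c).$$

This forces $a'=a$ and $b'=b$, determines $c$, and contributes a factor of $8$. The gadget is planar with degrees at most three. It can therefore be drawn in a grid of bounded size, using additional identity edges. □

We use two known facts. Counting the independent sets of a graph is #P-hard [16]. Under ETH, the largest size of an independent set cannot be found in time $2^{o(N)}$, where $N$ counts vertices and edges [8].

**Theorem 3** *Let the grain be the $2\times2$ square.*

*(a) For every fixed pair of rational intensities $0<p_0<p_1<1$, deciding whether $P_0(K)>P_1(K)$ is #P-hard under polynomial-time Turing reductions.*

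*(b) Let a rational, site-dependent intensity be part of the input. Under ETH, no algorithm computes $P(X=K)$ in time $2^{o(\sqrt{|B|})}$ times a polynomial in the input length.*

**Proof:** Take a grid system from Lemma 8, and let $e$ be its number of edges.

*Simulation by a network:* Magnify the drawing by $4m$, where $m\ge15$. At each vertex, add a stub in one unused direction and pendants of two sites in the other unused directions. One pendant at the marked vertex, the *probe*, will have its length varied between 2 and 5. At the three quarter points of each edge, add a stub on one side and a pendant of adjustable length, between $2$ and $m/3$, on the other. The result is a network in which every crossing has exactly one stub.

At a crossing, let $x_1$ be the state of the neighbour opposite the stub, and let $x_2,x_3$ be those of the other two. By Lemma 6, summing over the crossing and its stub gives

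$$p\,[(p+qx_1)+q(1-x_1)x_2x_3]=\sum_{s=0}^1\prod_{i=1}^3F_i(s,x_i),$$

where

$$F_1=p\begin{pmatrix}p&1\\q&0\end{pmatrix},\qquad F_2=F_3=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

Thus each crossing carries a spin $s$. Consecutive spins interact through a matrix $F_iT^{m-2}\mathrm{diag}(q,p)F_j^{\mathsf T}$, which is invertible and has positive entries. Each pendant contributes a positive diagonal factor. Absorb the factors of the fixed pendants into incident edges. An edge of the grid system is then represented by

$$Y=N_0D_1N_1D_2N_2D_3N_3,\qquad D_i=\mathrm{diag}(F_1\pi_{\ell_i}), \tag{7}$$

where the $N_i$ are known invertible matrices with positive entries, and the $\ell_i$ are the adjustable lengths.

Let $Z_Y(s)$ be the sums of the grid system with these edge matrices. If the probe has length $\ell$ and is attached through the matrix $F$, then

$$C_p(E)=\langle\Phi,\pi_\ell\rangle,\qquad\Phi=F^{\mathsf T}\begin{pmatrix}Z_Y(0)\\Z_Y(1)\end{pmatrix}.$$

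*Separating the two intensities:* Use superscripts $0,1$ for $p_0,p_1$. Lemma 7 gives the ratios $\rho_\ell$ for $\ell=2,\dots,5$. Find a nonzero solution $(y^0,y^1)$ of the linear system

$$\langle y^1,\pi^1_\ell\rangle=\rho_\ell\langle y^0,\pi^0_\ell\rangle,\qquad \ell=2,\dots,5.$$

Then $y^1\otimes\Phi^0-\Phi^1\otimes y^0$ is orthogonal to the four vectors $\pi^1_\ell\otimes\pi^0_\ell$. These form a basis, by (5) and the Vandermonde determinant of the distinct nonzero numbers $1,\tau_0,\tau_1,\tau_0\tau_1$. Hence $(y^0,y^1)$ is proportional to $(\Phi^0,\Phi^1)$. We thus obtain $Z_Y(1)/Z_Y(0)$ at the single intensity $p_0$.

*Interpolation:* Put two edges in the same class if they have the same matrix in Lemma 8 and the same $N_0,\dots,N_3$. The number of classes is bounded. Use one matrix $Y$ for each class. Each $Z_Y(s)$ is then a polynomial in boundedly many variables. It is homogeneous in each class matrix, of known degree at most $e$.

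Let the three lengths of each class range independently over $2e+1$ values, taking $m=O(e)$. This gives polynomially many sample points. We claim that a polynomial which is homogeneous of degree at most $2e$ in each class matrix, and vanishes at all sample points, is zero.

After substituting (7), such a polynomial is a binary form of degree at most $2e$ in each $D_i$. It vanishes on a product of sets of $2e+1$ distinct directions, and hence for all diagonal $D_i$. It remains to see that the matrices (7) fill an open set.

For positive $D_2$, the cross-ratio $W_{00}W_{11}/(W_{01}W_{10})$ of $W=N_1D_2N_2$ differs from $1$. It tends to $1$ as $D_2$ tends to rank one, so it takes an interval of values. Positive matrices with equal cross-ratios differ by diagonal factors on the left and right, and $D_1,D_3$ supply these. This proves the claim.

*Part (a):* Take $t=1$. By linear algebra, find a nonzero pair of polynomials $Z'(0),Z'(1)$, of the same degrees as $Z_Y$, such that

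$$Z'(0)Z_Y(1)=Z'(1)Z_Y(0)$$

at the sample points. By the claim, this holds identically. Cancel the greatest common divisor in $Z'(1)/Z'(0)$, which takes polynomial time for boundedly many variables. The reduced denominator divides $Z_Y(0)$, so it does not vanish at the matrices of Lemma 8.

Evaluating there gives $i(G)/i(G-o)-1$, where $i$ counts independent sets. Deleting the vertices one at a time yields $i(G)$.

*Part (b):* Take $m=15$, give every pendant other than the stubs two sites, and treat the probe as a fixed pendant. Use intensity $1/2$ everywhere except at the first sites of the adjustable pendants. There let the intensity $\lambda$ range over $1/2,1/3,\dots,1/(2e+2)$. The pendant vector is proportional to $(1-\lambda,\lambda)$, so the claim still applies.

By (4), with its prefactor adjusted to the sites outside $E$, each likelihood gives $Z_Y(0)+Z_Y(1)$ at a sample point. Interpolate, and evaluate at the matrices of Lemma 8 with $t=2^{N+1}$. The resulting value of $\sum_It^{|I|}$ determines the largest size of an independent set. We used polynomially many likelihoods, on windows with $|B|=O(N^2)$. An algorithm as in (b) would therefore contradict ETH. □

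Interpolation as a method of reduction is due to Valiant [16], and its use with paths and pendants was developed by Vadhan [15]. Goldberg and Jerrum [5] recovered exact values from a sign oracle for the Tutte polynomial. The additional difficulty here is that the oracle compares two models on one image, so the two intensities have to be separated.

## 5 Conclusions

For the radial Boolean model on a square window, we have reduced the exponent in the cost of the reconstruction formula from $|K|$ to $O(\sqrt{|K|})$, uniformly in the radii. Under ETH, this order cannot be improved for the model with site-dependent intensity. Between fixed, distinct models with constant intensities in $(0,1)$, exact ML decisions have linear expected cost. For the $2\times2$ grain and rational intensities, no polynomial-time rule, whether based on the skeleton or on another statistic, makes these decisions on all images unless all of #P can be computed in polynomial time.

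Two questions remain open. Our lower bounds concern one grain, and we do not know whether they hold for every two-dimensional convex grain. We also do not know whether, at all intensities, the expected cost of an exact decision can be made polynomial in the inverse separation of the hypotheses.
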